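# Confidence Sets and Hypothesis Testing with Nuisance Parameters: How Many Rounds of Classification and Calibration Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist methods for likelihood-free inference alternate between two operations. They compare parameter values through the odds of the data, and they compute how a statistic is distributed at each parameter value. The likelihood ratio test, hybrid resampling, the iterated bootstrap and least favorable prior iterations use different numbers of such rounds. We determine how many are needed in the worst case.

Consider a null hypothesis with at most $e^d$ distributions, a single (possibly prior-averaged) alternative, and level-$\alpha$ tests that start from no distinction between null values and use $\lfloor c\,d/\log d\rfloor$ rounds. As $d\to\infty$ with $c$ and $\alpha$ fixed, the worst-case power lost by the best such test lies between $\alpha(1-\alpha)/(\lfloor c\rfloor+\alpha)$ and $(1-\alpha)/\max(1,c)$. Hence order $d/(\varepsilon\log d)$ rounds are necessary and sufficient for a fixed loss $\varepsilon$. There is a sharp threshold at $c=1$. Below it, every such test can be asymptotically no better than a coin flip, although an almost perfect test exists.

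The upper bound is attained by a new procedure, `ENCORE`. It is valid in finite samples if its coverage diagnostics are uniformly accurate, and it tolerates inverse-polynomial classifier error. We also prove lower bounds of order $d/\log d$ for Poisson counting experiments of any sample size, and of order $\sqrt{d/\log d}$ for local pipelines with arbitrary priors and statistics. All results count rounds, not simulations.

## 1. Introduction

A scientist who tests a hypothesis with a simulator wants two guarantees. The test should hold its level whatever the nuisance parameters are, and it should have nearly as much power as any test that does so.

Dalmasso, Izbicki and Lee (2020) approach this goal with `ACORE`, a pipeline of learned modules. A classifier estimates odds, a quantile regression estimates critical values, and a diagnostic regression estimates coverage across the parameter space. For finite parameter spaces, they show that consistent modules recover the likelihood ratio test. They suggest profiling and hybrid resampling for larger parameter spaces, and further simulation wherever the diagnostic finds undercoverage. They leave open how the approach scales with the parameter dimension.

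With nuisance parameters, the likelihood ratio test need not be powerful. So three questions remain even if every module is perfect:

- Can these modules be combined into a valid test with nearly the *best possible* power in every model?
- Is a fixed number of corrections, such as a hybrid or double bootstrap step, enough?
- If not, how many times must the output of one module be fed into another?

The number of rounds matters because they are sequential. Simulations within a round can run in parallel, but each round must wait for the models trained in the previous one.

We answer these questions in terms of $d$, the logarithm of the number of null values. For a grid of fixed resolution, $d$ is proportional to the number of nuisance parameters. The paper makes three contributions:

1. *A procedure.* `ENCORE` retrains a classifier on a proposal that the coverage diagnostic updates. With $c\,d/\log d$ rounds, $c>1$, and accurate modules, its type II error is at most $c/(c-1)$ times the optimum, plus $o(1)$ (Theorem 3.3 and Corollary 3.4).
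2. *A matching limit.* Within the class of Section 3.1, no procedure improves the threshold $c=1$ or the order $1/c$ of the worst-case power loss. This holds even with exact modules and tuning specific to the model (Theorems 3.1 and 4.1).
3. *Two extensions of the limit.* The number of rounds must still grow when arbitrary priors and statistics are allowed (Theorem 4.2), and in binned Poisson experiments of any sample size (Theorem 5.1).

### 1.1. Related Work

Later work on likelihood-free frequentist inference treats nuisance parameters by profiling, by marginalizing, or by optimizing an estimated critical value (Dalmasso et al., 2024; Cabezas et al., 2024). Zhao (2026) studies the simulation cost of the last approach for a fixed statistic. The classical counterparts are hybrid resampling (Chuang and Lai, 2000), the iterated bootstrap (Beran, 1988) and maximization over a confidence set (Berger and Boos, 1994). Examples in which the likelihood ratio test itself fails are also classical (Lehmann and Romano, 2005).

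Elliott, Müller and Watson (2015) compute nearly optimal tests by updating a prior on the null. The closest guarantee to ours is that of Aradillas Fernández et al. (2025). They show that about $4(1-\alpha)^2d/(\alpha\varepsilon)^2$ steps of stochastic mirror descent give a nearly optimal test of approximate level $\alpha$. Their steps require the likelihood but only one draw per null value. Accelerated methods for the underlying convex game use about $d/\varepsilon$ steps, up to logarithmic factors (Sherman, 2017).

Several of our tools come from graph algorithms. Our notion of a round is a form of color refinement (Weisfeiler and Leman, 1968). Kuhn, Moscibroda and Wattenhofer (2016) hide a small vertex cover behind geometrically growing degrees; see also Coupette and Lenzen (2021). We use that idea throughout, and Theorem 4.2 follows their argument with graph lifts and random names. Behnezhad, Roghani and Rubinstein (2023) combine degree scales with long augmenting paths in query lower bounds for matching. The rule "make additive progress or multiply a weight" is due to Bar-Yehuda, Censor-Hillel and Schwartzman (2017). Our potential function is that of online gradient descent (Zinkevich, 2003).

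**Novelty.** We know of no earlier lower bound on the number of calibration rounds that a powerful test needs, and of no testing procedure with a guarantee after $o(d)$ rounds. Three ingredients give the exact threshold and the matching dependence on $\varepsilon$:

- weights that persist for the whole run, so that each null value is miscalibrated in few rounds;
- a trimmed average that turns this property into exact validity;
- a chain of delays whose lengths add, although they all use the same range of degrees.

**Notation.** The entire data set is $X\in\mathcal X$. Under the null, $X\sim F_\theta$ for some $\theta\in\Theta_0$, where $|\Theta_0|\le e^d$. Under the alternative, $X\sim G$. We assume $F_\theta\ll G$ and call $\mathbb O(x;\theta)=(dF_\theta/dG)(x)$ the odds. We write $P\phi=\int\phi\,dP$. Logarithms are natural.

## 2. Optimal Inference in a Traditional Setting

**Most powerful tests.** A test is a measurable function $\phi:\mathcal X\to[0,1]$ that gives the probability of rejection. Its size is $\max_\theta F_\theta\phi$ and its power is $G\phi$. Our benchmark is the smallest type II error at level $\alpha$,

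$$\beta^*=\inf\{1-G\phi:\ F_\theta\phi\le\alpha\text{ for all }\theta\in\Theta_0\}.$$

For a composite alternative, taking $G$ to be a mixture gives weighted average power.

**Smallest confidence sets.** Let $\theta=(\mu,\nu)$ range over a finite set, where $\mu$ is of interest and $\nu$ is a nuisance parameter. Let $G$ be the marginal law of $X$ under a prior with full support. Measure the size of a set of $\mu$-values by a fixed probability measure.

Suppose that a confidence set includes each $\mu$ with probability $1-\phi_\mu(x)$. It has coverage at least $1-\alpha$ everywhere exactly when each $\phi_\mu$ has level $\alpha$. Its expected size under $G$ is the average of $1-G\phi_\mu$ over $\mu$ (Pratt, 1961). Bounds on type II error are therefore bounds on expected size.

## 3. `ENCORE`: Eliminating Nuisance by Calibration and Odds Re-Estimation

### 3.1. Hypothesis Testing in Rounds

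We give a procedure everything that perfect modules could report. The partition $\Pi_t$ of $\Theta_0$ records which null values it has told apart after $t$ rounds. Initially, $\Pi_0=\{\Theta_0\}$. Round $t$ has two steps.

**Odds step.** The statistic $b_t(x)$ lists, for every block of $\Pi_{t-1}$, the values $\mathbb O(x;\theta)$ in that block in sorted order.

**Calibration step.** Two members of a block of $\Pi_{t-1}$ stay together in $\Pi_t$ if the law of $(\mathbb O(X;\theta),b_t(X))$ under $X\sim F_\theta$ is the same for both.

A test has *depth $k$* if it is a measurable function of $b_k(x)$. This function may be chosen with full knowledge of the model. Since $b_{k+1}$ determines $b_k$, the classes are nested.

**Examples.** The odds step determines every maximum, sum and posterior average whose weights come from earlier rounds. The calibration step determines every critical value, rejection probability and coverage function of the statistics built so far. For the model $\{F_\theta\}\cup\{G\}$, with uniform initial priors and uniformly broken ties, we obtain the following depths.

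| Procedure, with exact modules | Depth |
|---|---|
| `ACORE`, or a Bayes factor test, with any critical value | $1$ |
| Hybrid resampling or posterior predictive calibration of these statistics | $2$ |
| Berger–Boos test with a likelihood ratio confidence set | $2$ |
| Parametric bootstrap nested $j$ times | $j+1$ |
| $k$ steps of a least favorable prior iteration | $k$ |

The restriction in this definition is that the procedure does not use the coordinates of $\theta$ or $x$ directly. Section 4 also treats procedures that do.

Let $\beta_k$ be the infimum of the type II errors of level-$\alpha$ tests of depth $k$. Define

$$\mathrm{Loss}_\alpha(d,k)=\sup\,(\beta_k-\beta^*),$$

where the supremum is over all models with $|\Theta_0|\le e^d$, on any sample space.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$ and $c>0$, and let $k=\lfloor c\,d/\log d\rfloor$. Then*

$$\frac{\alpha(1-\alpha)}{\lfloor c\rfloor+\alpha}\ \le\ \liminf_{d\to\infty}\mathrm{Loss}_\alpha(d,k)\ \le\ \limsup_{d\to\infty}\mathrm{Loss}_\alpha(d,k)\ \le\ \frac{1-\alpha}{\max(1,c)}.$$

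For $c<1$, both bounds equal $1-\alpha$, which is the worst-case loss from ignoring the data. For $c>1$, the loss is strictly smaller. For fixed $\varepsilon\in(0,1-\alpha)$, the least depth that guarantees loss at most $\varepsilon$ lies between

$$\Big(\frac{\alpha(1-\alpha)}{2\varepsilon}-o(1)\Big)\frac d{\log d}\qquad\text{and}\qquad\Big(\frac{1-\alpha}{\varepsilon}+o(1)\Big)\frac d{\log d}.$$

All proofs are in the Supplementary Material.

### 3.2. Updating the Proposal with the Diagnostic

**The modules.** Let $z_\theta$ be weights on a set $A\subseteq\Theta_0$, with total $Z$. Draw a label $Y\sim\mathrm{Ber}(Z/(1+Z))$. If $Y=1$, draw $\theta\in A$ in proportion to $z_\theta$ and simulate $X\sim F_\theta$. Otherwise draw $X\sim G$. The odds of $Y=1$ given $X=x$ are

$$\ell(x)=\sum_{\theta\in A}z_\theta\,\mathbb O(x;\theta).$$

A probabilistic classifier returns a finite estimate $\hat\ell\ge0$. We set $\hat\ell=0$ if $A$ is empty. The diagnostic estimates the function $\theta\mapsto F_\theta\phi$, for example by regression.

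**The procedure.** `ENCORE` flags the null values at which the current test rejects too often. It then lowers the test where the flagged values put their mass. If this barely helps a flagged value, that value's proposal weight is multiplied by a large factor. From time to time the whole test is raised to regain power.

---

**Algorithm 1.** Construct a level-$\alpha$ test in $k=JR$ rounds.

**Require:** level $\alpha$; number of phases $J$; rounds per phase $R$; step cap $\delta\in(0,\alpha/5)$; multiplier $K\ge2$.

**Ensure:** a test $\bar\phi$.

1. Set $\phi\equiv1$, $\kappa=\delta^2/(2K)$, and $z_\theta=1$ for all $\theta$.
2. Repeat $J$ times:
   - Rescale the weights so that $\sum_{\theta\in\Theta_0}z_\theta=1/(4k)$, and set $A=\Theta_0$.
   - Repeat $R$ times:
     - (a) Record $\phi$. Remove from $A$ every $\theta$ whose estimated $F_\theta\phi$ is at most $\alpha-\delta$. The remaining members are *flagged* in this round.
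     - (b) Fit $\hat\ell$, and replace $\phi$ by $(\phi-\min(\hat\ell,\delta))_+$.
     - (c) Run the diagnostic again. For each $\theta\in A$ whose estimate fell by less than $\kappa$, replace $z_\theta$ by $Kz_\theta$.
   - Replace $\phi$ by $\min(1,\phi+J^{-1/2})$.
3. Let $m$ be the largest number of rounds in which any one $\theta$ was flagged.
4. **Return** $\bar\phi(x)$, the mean of the $k-m$ smallest recorded values at $x$. If $m=k$, return $\bar\phi\equiv0$.

---

None of the recorded tests needs to be valid. Validity comes from the trimming in the last step.

**Theoretical guarantees.** The following statements are conditional on the fitted modules.

**Assumption 3.2.**

(a) Every diagnostic estimate is within $\kappa/4$ of its target, at every $\theta\in\Theta_0$.

(b) Every classifier has cross-entropy risk within $2\rho^2$ of the Bayes risk, where $\rho=\delta/(24Kk^2)$.

**Theorem 3.3.** *Under Assumption 3.2(a), the test $\bar\phi$ has size at most $\alpha$, whatever the classifiers return. If Assumption 3.2(b) also holds and*

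$$\bar m:=\frac{d+J\log(12Kk^2/\delta)}{\log K}+\frac{4JK}{\delta^2}<k,$$

*then*

$$1-G\bar\phi\ \le\ \frac{k}{k-\bar m}\Big(\beta^*+\frac{5\delta}\alpha+\frac2{\sqrt J}\Big).$$

*With exact modules, $\bar\phi$ has depth $k$.*

No smoothness, identifiability or large-sample condition is imposed on the model.

### 3.3. Confidence Sets

For a budget of $\lfloor c\,d/\log d\rfloor$ rounds and large $d$, choose

$$J=\lceil\log d\rceil,\qquad\delta=\frac1{\log d},\qquad K=\frac d{\log^5d},\qquad R=\Big\lfloor\frac{c\,d}{J\log d}\Big\rfloor.\tag{1}$$

Then $\bar m=(1+o(1))\,d/\log d$. Theorem 3.3 and the identity in Section 2 give the following.

**Corollary 3.4.** *Fix $\alpha$ and $c>1$, use the tuning (1), and let Assumption 3.2 hold. Uniformly over models with $|\Theta_0|\le e^d$, the test $\bar\phi$ has level $\alpha$ and*

$$1-G\bar\phi\le\frac c{c-1}\,\beta^*+o(1).$$

*In the setting of Section 2, suppose that each $\mu$ has at most $e^d$ nuisance values and that the assumption holds for each $\mu$. Inverting the tests gives coverage at least $1-\alpha$ at every $(\mu,\nu)$. The expected size is at most $c/(c-1)$ times the smallest possible, plus $o(1)$.*

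The runs for different $\mu$ can proceed together, with $\mu$ as an input to the modules. Continuous nuisance parameters can be handled by a grid. If every null distribution is within total variation $\gamma$ of a grid distribution, then a test of level $\alpha-\gamma$ on the grid has level $\alpha$ everywhere.

## 4. Hard Examples

In the simplest hard example, every null distribution puts almost all its mass on a small *veto region*, which $G$ rarely visits. Rejecting outside that region is almost perfect.

The veto region has $L$ parts. Only the first stands out in the odds. The second stands out once the null values that visit the first have been separated from the others, and so on. Until the last part is found, some null value looks almost like the alternative. Our construction runs $T+1$ such delays one after another.

**Theorem 4.1.** *Let $\alpha_0=a/q\in(0,1)$ for positive integers $a,q$. Take integers $T\ge0$, $L\ge2$ and $h\ge L+2$, and a positive multiple $r$ of $q^2$. Put $\gamma=(T+1)L/h$. There is a model on a finite sample space, with pairwise distinct null distributions and*

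$$\log|\Theta_0|\le\frac r{r-1}\log\big[(T+1)q^2h^{T+1}(rh)^L\big]+\log(2r^2),$$

*in which the following hold.*

*(i) Some test has size at most $\alpha_0$ and power at least $(T+1)\alpha_0/(T+\alpha_0)-\gamma$.*

*(ii) Every test of depth $(T+1)(L-1)$ has power at most its size plus $\gamma$.*

The depth grows like the product $(T+1)L$. The bound on $\log|\Theta_0|$ grows only like the sum $T+L$, up to logarithms.

**Arbitrary priors and statistics.** One might hope to avoid the obstruction by using coordinates, through a nonuniform prior, a hand-made statistic or a tie-breaking rule.

Fix finite sets $\mathcal X$ and $\Theta_0$, and let $G$ be uniform. Join $x$ to $\theta$ whenever $F_\theta(\{x\})>0$. A *local pipeline with $k$ rounds and $B$ bits of advice* is any rule that computes its rejection probability at $x$ from two inputs:

- the ball of radius $2k$ around $x$ in this graph, with all names and likelihood values;
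- a string of $B$ bits that may depend arbitrarily on the model, but not on $x$.

A posterior average or likelihood maximization at $x$ uses only the neighbors of $x$. A sampling distribution at $\theta$ uses only the neighbors of $\theta$. Thus $k$ alternations of these operations are covered, whatever the priors and statistics. The advice can store global constants and network weights to finite precision.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, for all large $d$, there are finite sets $\mathcal X$ and $\Theta_0$ with $|\Theta_0|\le e^d$ and the following property. For every local pipeline with at most $c_\varepsilon\sqrt{d/\log d}$ rounds and $e^{d/3}$ bits of advice, some null family satisfies both:*

*(i) a test has size and type II error at most $\varepsilon$;*

*(ii) the pipeline has power at most its size plus $\varepsilon$.*

## 5. Signal Detection in Counting Experiments

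Searches in particle physics often record independent Poisson counts in bins, with nuisance parameters that determine the background shape. The obstruction occurs within this class of models.

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that the following holds for all large $d$ and every $n\ge1$. There is a model for $n$ i.i.d. vectors of independent Poisson counts, with at most $e^d$ null spectra and a flat alternative spectrum, in which:*

*(i) a test has size and type II error at most $\varepsilon$;*

*(ii) every test of depth at most $c_\varepsilon d/\log d$ has power at most its size plus $\varepsilon$.*

The good test rejects when a certain set of bins is empty. Under the alternative, every valid confidence set built from tests as in (ii) keeps the false null value with probability at least $1-\alpha-\varepsilon$. The rates in the example are proportional to $1/n$, so there is no conflict with asymptotics for a fixed model.

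## 6. Conclusions

Accurate classifiers and coverage diagnostics suffice for nearly optimal inference with finitely many nuisance values, provided that their outputs are fed back repeatedly. For the class of Section 3.1, the worst-case number of rounds is of order $d/(\varepsilon\log d)$ for fixed $\varepsilon$ and large $d$. Nontrivial worst-case guarantees begin at $(1+o(1))\,d/\log d$ rounds.

The hard examples are purpose-built, and regular models may need far fewer rounds. We have not bounded the simulations needed to meet Assumption 3.2; without structure in $\theta$, their number can be exponential in $d$. Two questions remain open. One is the exact loss for $c\ge1$ in Theorem 3.1. The other is the true order for local pipelines, for which our lower bound is only $\sqrt{d/\log d}$.

---

# Supplementary Material

## A. Proof of Theorem 3.3

In round $t$, let $\phi_t$ be the recorded test and $\phi_t'$ the test after step (b). Let $A_t$ be the flagged set, $z_{\theta,t}$ the weights used in step (b), and $Z_t=\sum_{\theta\in A_t}z_{\theta,t}=G\ell_t$. Put $\zeta=1/(4k)$. Within a phase, the tests and flagged sets decrease and the weights increase.

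**Validity.** Suppose $\theta\notin A_t$. Then $\theta$ was removed in some round $s\le t$ of the same phase, so

$$F_\theta\phi_t\le F_\theta\phi_s\le\alpha-\delta+\kappa/4\le\alpha.$$

If $m<k$, choose $k-m$ rounds in which $\theta$ is not flagged. Pointwise, $\bar\phi$ is at most the average of $\phi_t$ over these rounds. Hence $F_\theta\bar\phi\le\alpha$. The case $m=k$ is trivial.

**Depth.** With exact modules, induction shows that $\phi_t$ is a function of $b_{t-1}$, with $\phi_1$ constant. It also shows that the weights and flags of round $t$ are constant on blocks of $\Pi_{t-1}$. Indeed, these two facts make $\ell_t$, $\phi_t'$ and $\phi_{t+1}$ functions of $b_t$. The rejection probabilities of these tests are then constant on blocks of $\Pi_t$. So $\bar\phi$ has depth $k$.

**Classifier error.** Define

$$E_t=\frac{2|\hat\ell_t-\ell_t|}{1+\hat\ell_t},\qquad e_t=GE_t.$$

In the classification problem, $X$ has density $(1+\ell_t)/(1+Z_t)$ with respect to $G$. The mean absolute error of the class probability therefore equals $e_t/(2(1+Z_t))$. Pinsker's and Jensen's inequalities give

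$$e_t\le2\rho(1+Z_t).\tag{2}$$

Put $u_t=\min(\hat\ell_t,\delta)$. We have

$$|u_t-\min(\ell_t,\delta)|\le E_t.\tag{3}$$

If $\hat\ell_t\le1$, this follows from $E_t\ge|\hat\ell_t-\ell_t|$. If $\hat\ell_t>1$, the left side is $(\delta-\ell_t)_+$, and $E_t\ge1-\ell_t$ whenever $\ell_t<\delta$.

The next lemma shows that multiplying weights by $K$ creates little overshoot.

**Lemma A.1.** *With the sum taken over the earlier rounds of the same phase,*

$$G\big[(\ell_t-\delta)_+\mathbf 1\{\phi_t>\delta/K\}\big]\le\zeta+\delta Z_t+K\sum_{s<t}e_s.$$

*Proof.* Let $S_s=\{\phi_s-\phi_s'>\delta/K\}$. If the weight of $\theta$ was multiplied in round $s$, then $F_\theta(\phi_s-\phi_s')<3\kappa/2$. Markov's inequality gives $F_\theta(S_s)\le\delta$.

Consider the $\theta\in A_t$ whose weight was multiplied earlier in this phase, and let $s(\theta)<t$ be the last such round. Summing over these $\theta$, define

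$$\ell^\circ(x)=\sum_\theta z_{\theta,t}\,\mathbb O(x;\theta)\,\mathbf 1\{x\notin S_{s(\theta)}\}.$$

The other members of $A_t$ have total weight at most $\zeta$. Hence $\ell^\circ\le\ell_t$ and $G(\ell_t-\ell^\circ)\le\zeta+\delta Z_t$.

Fix $x$ with $\phi_t(x)>\delta/K$ and $\ell^\circ(x)>0$. Let $s<t$ be the last round of the phase with $x\notin S_s$. We have $\phi_s-\phi_s'=\min(\phi_s,\hat\ell_s,\delta)$ and $\phi_s(x)>\delta/K$. Therefore $\hat\ell_s(x)\le\delta/K$.

Every $\theta$ that contributes to $\ell^\circ(x)$ lies in $A_s$ and has $s(\theta)\le s$. Thus $z_{\theta,t}=Kz_{\theta,s(\theta)}\le Kz_{\theta,s}$, and

$$\ell^\circ(x)\le K\ell_s(x)\le\delta+KE_s(x).$$

It follows that $(\ell_t-\delta)_+\le(\ell_t-\ell^\circ)+K\sum_{s<t}E_s$ on $\{\phi_t>\delta/K\}$. Integrating proves the lemma. ∎

**Progress in one round.** Let $\phi^*$ be any test of size at most $\alpha-5\delta$. Put $D(\phi)=G(\phi-\phi^*)^2\in[0,1]$ and $\Delta=\phi_t-\phi^*$.

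Every flagged $\theta$ has $F_\theta\phi_t\ge\alpha-2\delta$, so $G(\ell_t\Delta)\ge3\delta Z_t$. Also $|\Delta|\le1$, and $\Delta\le\delta/2$ on $\{\phi_t\le\delta/K\}$. Write $\min(\ell_t,\delta)=\ell_t-(\ell_t-\delta)_+$. Then (3) and Lemma A.1 give

$$G(u_t\Delta)\ge\tfrac32\delta Z_t-\zeta-e_t-K\sum_{s<t}e_s,\qquad Gu_t^2\le\delta(Z_t+e_t).$$

Clipping a function to $[0,1]$ cannot increase its distance to $\phi^*$. Hence

$$D(\phi_t')\le G(\Delta-u_t)^2\le D(\phi_t)-2\delta Z_t+3e_t+2\zeta+2K\sum_{s<t}e_s.$$

By (2) and $6\rho\le\delta$,

$$D(\phi_t')\le D(\phi_t)-\delta Z_t+\xi_t,\qquad\xi_t:=6\rho+2\zeta+2K\sum_{s<t}e_s.\tag{4}$$

We claim that

$$\xi_t\le1/k\qquad\text{and}\qquad Z_t\le2/\delta.\tag{5}$$

Suppose this holds in the earlier rounds of the phase. Then (2) gives $e_s\le6\rho/\delta$ in those rounds. So $\xi_t\le2\zeta+12KR\rho/\delta\le1/k$. Now (4) gives $\delta Z_t\le2$, which completes the induction.

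**Counting flags.** By (5), the total weight at the end of a phase is at most $\zeta+2KR/\delta\le\zeta P$, where $P=12Kk^2/\delta$. Each rescaling after the first therefore divides the weights by at most $P$.

Suppose that the weight of $\theta$ is multiplied $n_\theta$ times in the whole run. Its final value lies between $\zeta e^{-d}K^{n_\theta}P^{-(J-1)}$ and $\zeta P$. Hence

$$n_\theta\le(d+J\log P)/\log K.$$

In every other round in which $\theta$ is flagged, $F_\theta\phi$ falls by at least $\kappa/2$. This happens at most $2/\kappa=4K/\delta^2$ times per phase. Therefore $m\le\bar m$.

**Power.** Let $\psi_j$ be the test after the last round of phase $j$, and put $\eta=J^{-1/2}$. Then

$$D(\min(1,\psi_j+\eta))\le D(\psi_j)+2\eta\,G(\psi_j-\phi^*)+\eta^2.$$

Sum these inequalities together with all instances of (4). Since $\sum_t\xi_t\le1$ and $J\eta^2=1$, we get

$$\frac1J\sum_jG(\phi^*-\psi_j)\le\frac3{2\sqrt J}.$$

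Every test recorded in phase $j$ is at least $\psi_j$. Multiplying a level-$\alpha$ test by $1-5\delta/\alpha$ gives an admissible choice of $\phi^*$ and costs at most $5\delta/\alpha$ in power. Consequently

$$\frac1k\sum_t(1-G\phi_t)\le\beta^*+\frac{5\delta}\alpha+\frac2{\sqrt J}.$$

Finally, $1-\bar\phi\le(k-m)^{-1}\sum_t(1-\phi_t)$ pointwise. ∎

## B. Proof of Theorem 4.1

### B.1. From Balanced Measures to Models

Let $\mathcal Z$ be a finite set and $w$ a nonnegative integer-valued measure on $\mathcal Z^r$. We call the $r$ positions of a tuple *slots*. For a partition $\mathcal P$ of $\mathcal Z$, a *$\mathcal P$-box* is a product of $r$ cells of $\mathcal P$.

Let $\mathcal P'$ refine $\mathcal P$. We call $w$ *$(\mathcal P,\mathcal P')$-balanced* if, after restriction to any $\mathcal P$-box, its marginal in each slot is constant on every cell of $\mathcal P'$.

Sums of balanced measures are balanced. Products of balanced measures are balanced for the product partitions. Write $\mathrm{Diag}(C)=\sum_{z\in C}\delta_{(z,\dots,z)}$, where in this section $\delta$ denotes a point mass. The measure $\mathrm{Diag}(C)$ is balanced whenever $C$ is a union of cells of $\mathcal P'$.

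**Lemma B.1.** *Let $r\ge2$, and let $\mathcal P_0,\dots,\mathcal P_k$ be successively finer partitions of $\mathcal Z$. Suppose that $w$ has total mass $W\ge1$ and is $(\mathcal P_t,\mathcal P_{t+1})$-balanced for all $t<k$. Let $G_0$ be a positive probability mass function that is constant on cells of $\mathcal P_0$.*

*Then, for some $M$, there is a model on $\mathcal Z\times\mathbb Z_M$ with $G=G_0\otimes\mathrm{Unif}$ and $|\Theta_0|\le2r^2W^{r/(r-1)}$ such that:*

- *the null distributions are uniform on distinct $r$-point sets;*
- *these sets, suitably ordered, project onto exactly the tuples in the support of $w$;*
- *every test of depth $k$ depends only on the $\mathcal P_k$-cell of the first coordinate.*

*Proof.* By Bertrand's postulate, choose a prime $M$ between $r^2W^{1/(r-1)}$ and twice that number. Translation acts freely on the $r$-subsets of $\mathbb Z_M$. The number of orbits is at least $M^{r-1}/r^r\ge W$.

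List each tuple $e$ exactly $w(e)$ times. Give each entry of the list its own orbit, and choose an ordered representative $(u_1,\dots,u_r)$. For every entry and every $v\in\mathbb Z_M$, create a null distribution that is uniform on

$$\{(e_i,u_i+v):1\le i\le r\}.$$

This gives $WM$ distinct distributions. Cells and boxes of the model refer to the projections to $\mathcal Z$.

We show by induction that $b_t(x)$ is determined by the $\mathcal P_t$-cell of $x$, and that the $\Pi_t$-block of $\theta$ is determined by its $\mathcal P_t$-box. The second statement is trivial for $t=0$.

The odds at $x$ equal $1/(rG(\{x\}))$ for null values whose support contains $x$, and zero for all others. Consider the null values with a given $\mathcal P_t$-box that have $x$ in slot $i$. Their number is the corresponding restricted marginal of $w$. By balance, it depends only on the $\mathcal P_{t+1}$-cell of $x$. Hence so does $b_{t+1}(x)$.

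Under $F_\theta$, the observation is a uniformly chosen slot. So the $\mathcal P_{t+1}$-box of $\theta$ determines the law of $(\mathbb O(X;\theta),b_{t+1}(X))$. This completes the induction. ∎

### B.2. One Delay

Let $Y=\{1,\dots,h\}$ and $Y_v=\{v+1,\dots,h\}$, and let $U_v$ be counting measure on $Y_v$. For $0\le v\le L$, let $\mathcal Q_v$ be the partition of $Y$ into $\{1\},\dots,\{v\}$ and $Y_v$. We call $1,\dots,L$ the *veto values*.

For a measure $\nu$ on $Y$ with total mass $|\nu|$, define

$$\langle\nu\mid v\rangle=\sum_{i=1}^r\delta_v^{\otimes(i-1)}\otimes\nu\otimes\delta_v^{\otimes(r-i)}.$$

Its marginal in every slot is $\nu+(r-1)|\nu|\delta_v$.

Set $\nu_L=U_L$, $f_{L-1}=1$ and $g_{L-1}=(r-1)(h-L)$. For $v=L-1,\dots,1$, set

$$\nu_v=(g_v-f_v)U_{v+1},\qquad f_{v-1}=g_v,\qquad g_{v-1}=(r-1)(h-v-1)(g_v-f_v).$$

Since $(r-1)(h-L)\ge4$, induction gives $g_v\ge2f_v>0$. Also $g_0\le(rh)^L$. A second downward induction shows that, for $0\le t<L$,

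$$\sum_{v>t}\langle\nu_v\mid v\rangle\ \text{ is supported on }Y_t^r\text{ and has marginals }\ f_tU_{t+1}+g_t\delta_{t+1}.\tag{6}$$

For the inductive step, adding $\nu_t$ raises the level on $Y_{t+1}$ from $f_t$ to $g_t$. This matches the level at $t+1$, and the new excess mass appears at $t$.

Define

$$S=\sum_{v=1}^L\langle\nu_v\mid v\rangle,\qquad H=(g_0-f_0)\,\mathrm{Diag}(Y_1).$$

Let $S'$ be obtained from $S$ by replacing the term $v=L$ with

$$\mathrm{Diag}(Y_L)+(r-1)(h-L)\,\delta_{(L,\dots,L)}.$$

The old and new terms have the same marginals, and both are supported on $Y_{L-1}^r$.

**Lemma B.2.**

*(a) Every marginal of $S+H$ and of $S'+H$ equals $g_0U_0$.*

*(b) For $0\le t<L$, the measures $S$, $S'$ and $H$ are $(\mathcal Q_t,\mathcal Q_{t+1})$-balanced. The restrictions of $S$ and $S'$ to any $\mathcal Q_t$-box have the same marginals.*

*(c) All three measures are $(\mathcal Q_L,\mathcal Q_L)$-balanced.*

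*Proof.* Part (a) follows from (6) with $t=0$.

For (b), consider a term of $S$ with $v\le t$. Its restricted marginals are combinations of $\delta_v$ and of $\nu_v$ restricted to a cell of $\mathcal Q_t$. Both are constant on cells of $\mathcal Q_{t+1}$. The terms with $v>t$ all lie in the single box $Y_t^r$, where (6) applies. Passing to $S'$ changes only the measure inside this box, and preserves its marginals.

For (c), every $\delta_v$ and $\nu_v$ with $v\le L$ is constant on cells of $\mathcal Q_L$. The remaining claims concern diagonal measures and were noted in Section B.1. ∎

### B.3. A Chain of Delays

**The space.** Let $\mathcal Z$ consist of the points $(\lambda,s,y_0,\dots,y_T)$, with *layer* $\lambda\in\{0,\dots,T\}$, $s\in\mathbb Z_q$ and $y_j\in Y$. Let $G_0$ be uniform within each layer. It gives mass $\alpha_0/(T+\alpha_0)$ to layer $0$ and $1/(T+\alpha_0)$ to each other layer. Fix a set $I\subset\mathbb Z_q$ with $a$ elements.

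**The partitions.** The partition $\mathcal P_0$ reveals the layer, and reveals $s$ in layer $0$. Each later partition reveals one more item, in this order:

- the partition of $y_0$ advances through $\mathcal Q_1,\dots,\mathcal Q_L$;
- $s$ is revealed in layer $1$;
- the partition of $y_1$ advances through $\mathcal Q_1,\dots,\mathcal Q_L$;
- $s$ is revealed in layer $2$, and so on.

We stop when $y_T$ reaches $\mathcal Q_{L-1}$. This happens at step $k=T(L+1)+L-1\ge(T+1)(L-1)$.

**The measure.** We set $w=\sum_{j=0}^Tw_j$. For $j<T$, the first $\alpha_0r$ slots of $w_j$, the *front*, lie in layer $j$. The other slots, the *back*, lie in layer $j+1$. In $w_T$, all slots are front slots in layer $T$. The length of each group is a multiple of $q$.

On the $s$-coordinates of a group, let $C_\sigma$ be the point mass at $(\sigma,\dots,\sigma)$. Put $C=\sum_{\sigma\in\mathbb Z_q}C_\sigma$. Let $V$ be the sum over $\sigma\in\mathbb Z_q$ of the point masses at $(\sigma+1,\sigma+2,\dots)$. In each slot, both $C$ and $V$ have counting measure as their marginal.

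For $j<T$, define

$$w_j=C\otimes\Big(\sum_{\sigma\in I}S\otimes C_\sigma+\sum_{\sigma\notin I}S'\otimes C_\sigma\Big)+V\otimes H\otimes V.$$

The three factors act on the front $s$-coordinates, the $y_j$-coordinates of all slots, and the back $s$-coordinates. Likewise, define

$$w_T=C\otimes S+V\otimes H.$$

In either formula, omit the term containing $H$ when $j=0$. For each $i\ne j$, the coordinates $y_i$ carry a further factor $\mathrm{Diag}(Y)$.

By Lemma B.2(a), the total mass satisfies $W\le(T+1)q^2h^{T+1}(rh)^L$.

**Balance.** Fix $j$ and a step from $\mathcal P_t$ to $\mathcal P_{t+1}$. The layer of each slot is fixed, and the factors $\mathrm{Diag}(Y)$ are always balanced. So we need only consider the displayed factors. There are three cases.

1. *$\mathcal P_t$ does not reveal $s$ in layer $j$.* Then $j\ge1$, and none of the displayed coordinates has been split. By Lemma B.2(a), the marginal of $w_j$ in each slot is constant.

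2. *$\mathcal P_t$ reveals $s$ in layer $j$, and $y_j$ advances from $\mathcal Q_v$ to $\mathcal Q_{v+1}$.* A box now fixes the front pattern. By Lemma B.2(b), the restricted marginals are constant in $y_j$ on cells of $\mathcal Q_{v+1}$. They agree for $S$ and $S'$, so in a back slot they do not depend on $s$. The term containing $H$ is a product of balanced measures.

3. *$y_j$ has reached $\mathcal Q_L$ in $\mathcal P_t$.* Then $\mathcal P_{t+1}$ reveals $s$ in both layers, and Lemma B.2(c) applies.

Lemma B.1 now gives a model with the stated bound on $|\Theta_0|$.

**Proof of (i).** Let $\Omega=\{y_j>L\text{ for all }j\}$, so that $G(\Omega^c)\le\gamma$. Reject when $\Omega$ holds and either $\lambda=0$ or $s\in I$. The power is $G(\Omega)(T+1)\alpha_0/(T+\alpha_0)$.

To bound the size, we check the three kinds of tuples in the support of $w$.

- A tuple from some $\langle\nu_v\mid v\rangle$, or from the point mass at $(L,\dots,L)$, has at most one slot in $\Omega$. Its rejection probability is at most $1/r\le\alpha_0$.
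- A tuple from the term $\mathrm{Diag}(Y_L)$ of $S'$ has $s\notin I$ throughout the back. Only its $\alpha_0r$ front slots can reject.
- A tuple from the term containing $H$ avoids layer $0$. It has $s\in I$ in exactly a fraction $\alpha_0$ of its slots.

**Proof of (ii).** Let $\phi$ have depth $k$ and size $\tilde\alpha$. On $\Omega$, it is a function $\psi(\lambda,s)$. The tuples from $\mathrm{Diag}(Y_L)$ give

$$\alpha_0\psi(j,\sigma)+(1-\alpha_0)\psi(j+1,\sigma')\le\tilde\alpha\qquad(j<T,\ \sigma\in\mathbb Z_q,\ \sigma'\notin I).$$

The partition $\mathcal P_k$ does not separate $y_T=L$ from $y_T>L$. So the tuples from $\langle\nu_L\mid L\rangle$ in $w_T$ give $\psi(T,\sigma)\le\tilde\alpha$ for every $\sigma$.

Let $p_0$ be the mean of $\psi(0,\cdot)$. For $j\ge1$, let $p_j$ and $p_j'$ be the means of $\psi(j,\cdot)$ over $I$ and over its complement. Then

$$G(\phi\mid\Omega)=\frac{\sum_{j<T}\big(\alpha_0p_j+(1-\alpha_0)p_{j+1}'\big)+\alpha_0p_T}{T+\alpha_0}\le\tilde\alpha.$$

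Hence $G\phi\le\tilde\alpha+\gamma$. ∎

## C. Proof of Theorem 3.1

**Upper bound.** The constant test $\phi\equiv\alpha$ gives $\beta_k-\beta^*\le1-\alpha-\beta^*$. This settles the case $c\le1$.

For $c>1$, Corollary 3.4 with exact modules also gives $\beta_k-\beta^*\le\beta^*/(c-1)+o(1)$, uniformly over models. Average the two bounds with weights $1/c$ and $(c-1)/c$. The result is $\beta_k-\beta^*\le(1-\alpha)/c+o(1)$.

**Lower bound.** Fix a rational $\alpha_0=a/q\in(0,\alpha]$. Apply Theorem 4.1 with

$$T=\lfloor c\rfloor,\qquad L=\Big\lceil\frac k{T+1}\Big\rceil+1,\qquad h=\lceil d\rceil,\qquad r=q^2\lceil\log d\rceil.$$

Then $\gamma\to0$ and $(T+1)(L-1)\ge k$. Since $c<T+1$, for large $d$ we have

$$\log|\Theta_0|\le\Big(\frac c{T+1}+o(1)\Big)d\le d.$$

Therefore $\liminf\mathrm{Loss}_\alpha(d,k)\ge(T+1)\alpha_0/(T+\alpha_0)-\alpha$. Letting $\alpha_0\uparrow\alpha$ gives $\alpha(1-\alpha)/(T+\alpha)$. ∎

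## D. Proofs of Theorems 4.2 and 5.1

**A base model.** Let $k\ge2$, $L=k+1$, $r\ge4$ and $h\ge L+2$. Apply Lemma B.1 with $\mathcal Z=Y$, $w=S$, $\mathcal P_t=\mathcal Q_t$ and uniform $G_0$. The resulting model has these properties:

- The veto points, those with $y\le L$, have $G$-probability $L/h$.
- Every null support contains at least $r-1$ veto points.
- The points with $y\ge L$ form one cell of $\mathcal P_k$, and some $\theta^\circ$ is supported in that cell.
- For $t<k$, the number of null values through $x$ with a given slot and $\mathcal P_t$-box depends only on the $\mathcal P_{t+1}$-cell of $x$.

Let $N$ be the number of edges of the graph that joins points to null values. For fixed $r$ and $h=O(k)$, we have $\log N=O(k\log k)$.

**Removing short cycles.** We use the construction of Margulis (1982). By Sanov (1947), the matrices

$$\mathsf A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

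freely generate a free group. Hence no nonempty reduced word in the matrices $\mathsf g_i=\mathsf A^i\mathsf B\mathsf A^{-i}$, $1\le i\le N$, is the identity. Words of length at most $g$ have entries of absolute value at most $(3(2N+1)^2)^g$. They therefore remain different from the identity modulo $Q=(3(2N+1)^2)^g+2$.

Replace each vertex by copies indexed by $\mathrm{SL}_2(\mathbb Z/Q)$. If edge $i$ joins $x$ to $\theta$, join $(x,\mathsf u)$ to $(\theta,\mathsf u\mathsf g_i)$ for every $\mathsf u$. A cycle in the new graph gives a reduced word of the same length that equals the identity modulo $Q$. So there is no cycle of length at most $g$.

The lifted model keeps all four properties above. The logarithm of its size is $O(g\log N)$.

**Proof of Theorem 4.2.** Take $k=\lfloor c_\varepsilon\sqrt{d/\log d}\rfloor$, $r=\max(4,\lceil1/\varepsilon\rceil)$, $h=\lceil2L/\varepsilon\rceil$ and $g=4k$. For small $c_\varepsilon$, the lifted model has at most $e^{d/2}$ null values. Its balls of radius $2k$ are trees.

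For $1\le t\le k$, consider the branch of depth $2t$ from a point $x$ through a neighbor $\theta$. We claim that its shape is determined by the $\mathcal P_{t-1}$-box of $\theta$ and the slot of $x$. This is clear for $t=1$.

For the step to $t+1$, consider another point $x'$ of $\theta$. Below it hang the branches of depth $2t$ through all its neighbors except $\theta$. The $\mathcal P_t$-cell of $x'$ determines the number of neighbors of each type, and the box of $\theta$ determines the omitted type. This proves the claim. It follows that all points with $y\ge L$ have isomorphic rooted balls of radius $2k$.

Take $M'=\lfloor e^{d/2}\rfloor$ disjoint copies of the lifted model, with $G$ uniform on their union. Rejecting outside the veto points gives (i). Give each copy its own set of names. Assign these names to its points and null values by independent uniform permutations.

Fix an advice string. Let $\Delta_i$ be the pipeline's mean rejection probability over copy $i$, minus its rejection probability under that copy of $\theta^\circ$. The $\Delta_i$ are independent and lie in $[-1,1]$. Within a copy, all points with $y\ge L$ have identically distributed named balls. Thus $\mathbb E\Delta_i\le L/h\le\varepsilon/2$.

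By Hoeffding's inequality, the average of the $\Delta_i$ exceeds $\varepsilon$ with probability at most $\exp(-M'\varepsilon^2/8)$. There are at most $2^{e^{d/3}}$ advice strings. For large $d$, some naming therefore keeps the average at most $\varepsilon$ for all of them. Power minus size is at most this average, which proves (ii). ∎

**Proof of Theorem 5.1.** Put

$$\Lambda=2\log(1/\varepsilon),\qquad m=\lceil\Lambda^2/\varepsilon\rceil,\qquad\omega=\Lambda/m.$$

Use the lifted model with $r=4$, $h=\lceil2\Lambda L/\varepsilon\rceil$ and $g=4$. Call its sample space $\mathcal X_0$. Any two points lie together in at most one null support.

The experiment has $m$ channels, each with one bin for every point of $\mathcal X_0$. A null value is a vector $(\theta_1,\dots,\theta_m)$ of null values of the lifted model. In channel $j$, it assigns total mean $\omega/r$ to each bin in the support of $\theta_j$, and zero to the other bins. The alternative assigns total mean $\omega/|\mathcal X_0|$ to every bin.

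Each of the $n$ replicates has $1/n$ of these means. The logarithm of the number of null values is $O_\varepsilon(k\log k)$. This is at most $d$ for $k=\lfloor c_\varepsilon d/\log d\rfloor$ and small $c_\varepsilon$.

Reject when no veto bin has an event. The size is at most $e^{-\Lambda/2}=\varepsilon$, and the type II error is at most $\Lambda L/h\le\varepsilon$. This proves (i).

For (ii), note that the odds equal $(|\mathcal X_0|/r)^{\text{total count}}$ if every event in each channel $j$ lies in the support of $\theta_j$. Otherwise they are zero. Define the *$t$-signature* of a channel as its total count together with:

- the $\mathcal P_t$-cell of the occupied bin, if there is exactly one;
- the $\mathcal P_t$-box of the unique null support containing the occupied bins, if there are several and such a support exists;
- a blank symbol otherwise.

The induction of Lemma B.1 now applies to signatures. For each $\mathcal P_t$-box, the $(t+1)$-signature determines how many supports in that box contain the occupied bins. The $\mathcal P_t$-boxes of $\theta_1,\dots,\theta_m$ determine the null law of the $t$-signatures. Hence every test of depth $k$ is a function of the $k$-signatures.

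Under both the alternative and the null value $(\theta^\circ,\dots,\theta^\circ)$, the channel totals are independent $\mathrm{Poisson}(\omega)$ variables. Couple them to be equal. The $k$-signatures then agree unless some channel has at least two events, or some event under the alternative has $y<L$. The probability of these exceptions is at most $m\omega^2/2+\Lambda L/h\le\varepsilon$. This proves (ii). ∎

## References

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J. and Tan, L. (2025). Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.

Bar-Yehuda, R., Censor-Hillel, K. and Schwartzman, G. (2017). A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *Journal of the ACM* 64.

Behnezhad, S., Roghani, M. and Rubinstein, A. (2023). Local computation algorithms for maximum matching: New lower bounds. *FOCS*.

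Beran, R. (1988). Prepivoting test statistics: A bootstrap view of asymptotic refinements. *JASA* 83.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

Cabezas, L. M. C., Soares, G. P., Ramos, T. R., Stern, R. B. and Izbicki, R. (2024). Conformal calibration of statistical confidence sets. arXiv:2411.19368.

Chuang, C.-S. and Lai, T. L. (2000). Hybrid resampling methods for confidence intervals. *Statistica Sinica* 10.

Coupette, C. and Lenzen, C. (2021). A breezing proof of the KMW bound. *SOSA*. arXiv:2002.06005.

Dalmasso, N., Izbicki, R. and Lee, A. B. (2020). Confidence sets and hypothesis testing in a likelihood-free inference setting. *ICML*. arXiv:2002.10399.

Dalmasso, N., Masserano, L., Zhao, D., Izbicki, R. and Lee, A. B. (2024). Likelihood-free frequentist inference: Bridging classical statistics and machine learning for reliable simulator-based inference. *Electronic Journal of Statistics* 18.

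Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.

Kuhn, F., Moscibroda, T. and Wattenhofer, R. (2016). Local computation: Lower and upper bounds. *Journal of the ACM* 63.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, third edition. Springer.

Margulis, G. A. (1982). Explicit constructions of graphs without short cycles and low density codes. *Combinatorica* 2.

Pratt, J. W. (1961). Length of confidence intervals. *JASA* 56.

Sanov, I. N. (1947). A property of a representation of a free group. *Doklady Akademii Nauk SSSR* 57.

Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.

Weisfeiler, B. and Leman, A. (1968). The reduction of a graph to canonical form and the algebra which appears therein. *Nauchno-Technicheskaya Informatsia*, Series 2, no. 9.

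Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
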